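\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{algo}[thm]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ninf}{\mathbb{N}_{\infty}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\GF}{\mathsf{GF}}
\newcommand{\GM}{\mathsf{GF}[\equiv]}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\Pt}{\mathit{Pt}}

\begin{document}

\title[The guarded fragment with modulo counting and infinity]
{On the guarded fragment with modulo counting and infinity quantifiers}
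\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the guarded fragment, with predicates of any arity, equality and
constants, extended with guarded quantifiers stating that the number of
witnesses is infinite, or that it is finite and has a given residue.
Some satisfiable sentences of this logic have only models of infinite treewidth.
We prove that its satisfiability problem over arbitrary structures is
nevertheless 2-$\EXP$-complete, and $\EXP$-complete for every fixed arity
bound of at least two. The 2-$\EXP$ bound extends to the entailment of
positive existential queries and to guarded negation.
We also prove that no further Presburger arithmetic can be added.
A quantifier given by a Boolean combination of linear constraints either is
definable in this logic, or makes the guarded fragment with equality undecidable.
\end{abstract}

\maketitle

\section{Introduction}

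In this paper we determine how much Presburger arithmetic can be added to the
guarded fragment $\GF$~\cite{ANB98} when the number of variables is not restricted.
With two variables one can add all of it.
Lu and Tan~\cite{LT24}, and independently Bednarczyk and Fiuk~\cite{BF22},
proved that satisfiability stays $\EXP$-complete when the numbers of neighbours
of an element are subject to linear constraints.
In~\cite{LT24} these numbers may be $\infty$, so a formula can also tell finite
sets from infinite ones.
With three variables, the problem becomes undecidable once we add functionality
statements, as shown by Gr\"adel~\cite{Gra99}.
Over finite structures the same happens with percentage quantifiers~\cite{BOPT21}.

We show that the congruences and the value $\infty$ survive in every arity.
Let $\GM$ be the extension of $\GF$ with linear congruences between numbers of
witness tuples. Each count must have a guard that contains all the parameters
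and all the counted variables, and a congruence holds only if its counts are finite.
This logic can say that ``every edge lies in an odd number of triangles, and every
vertex has infinitely many blue neighbours but finitely many red ones.''
Our results are as follows.
\begin{itemize}
\item
Satisfiability of $\GM$ over arbitrary structures, with equality, constants and
numbers in binary, is 2-$\EXP$-complete. It is $\EXP$-complete for each fixed
arity bound of at least two. The entailment of positive existential queries is
2-$\EXP$-complete (Theorem~\ref{thm:main}), and so is satisfiability for the same
extension of the guarded negation fragment (Corollary~\ref{cor:gn}).
Reasoning over finite structures, or with some predicates declared finite,
is a special case.
\item
This is the exact limit. Consider a quantifier defined by a Boolean combination
of linear constraints, and allow it any number of parameters.
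Then $\GF$ with equality and this quantifier is decidable if and only if the
quantifier depends only on which of its arguments are $0$, which are $\infty$,
and the residues of the others modulo a fixed number (Theorem~\ref{thm:dichotomy}).
\end{itemize}
The hardness results are inherited from $\GF$~\cite{Gra99}.
We know of no earlier decidability result for the full guarded fragment with
parity quantifiers, or with ``there exist infinitely many.''

The usual explanations for the decidability of $\GF$ are its finite models and its
tree-like models. Neither is available here, since $\GM$ can enforce connectivity
and, through it, infinite treewidth (Remark~\ref{rem:treewidth}).
Instead, we use Ramsey's theorem to cut a model into a sequence of finite levels,
so that the counts modulo $d$ depend only on the relative positions of the levels.
This yields one finite system of linear congruences for each type.
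The main step is the converse: solutions of these systems, chosen independently
of one another, can always be turned into a model.
The algorithm is then a type elimination in the manner of~\cite{LT24}.
As a by-product, every satisfiable sentence has a model interpretable in $(\N,<)$.

\subsection*{Other related work}
For the two-variable guarded fragment with local Presburger constraints,
finite satisfiability was shown to be decidable in~\cite{BOPT21} and
$\EXP$-complete by Benedikt, Lu and Tan~\cite{BLT25}.
It remains decidable when separate global constraints are added~\cite{BLPT26}.
Two-variable logic with ultimately periodic counting is decidable as
well~\cite{BKT20}. All of these results are confined to two variables.

Without counting, query entailment for $\GF$ was settled by B\'ar\'any, Gottlob and
Otto~\cite{BGO14}, and guarded negation by B\'ar\'any, ten Cate and
Segoufin~\cite{BCS15}, both over finite and over arbitrary structures.
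We follow~\cite{BGO14} in treating queries by means of weakly acyclic covers,
but our covers must also preserve residues.
Query entailment in which only a part of the model is required to be finite was
studied by Gogacz et al.~\cite{GMPRS26} for a description logic with transitive roles.

Several of our tools are adapted from elsewhere.
Labelling vertices by valuations in order to remove cliques and cycles is a
technique of Hodkinson and Otto~\cite{HO03} and of Hubi\v{c}ka, Kone\v{c}n\'y and
Ne\v{s}et\v{r}il~\cite{HKN22}.
Our labels are Tseitin systems, which Atserias and Kolaitis~\cite{AK21} also use on
cyclic hypergraphs.
The inclusion--exclusion in Lemma~\ref{lem:split} is of the kind used for integral
designs~\cite{GJ73}.
Elimination by linear systems with one unknown fixed to $1$ resembles the
cohomological consistency test of \'O~Conghaile~\cite{OC22}.

\subsection*{Organisation}
Section~\ref{sec:presburger} contains the arithmetic that we need.
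Section~\ref{sec:logic} defines the logics and gives a normal form.
The decision procedure is in Section~\ref{sec:main} and the classification of
quantifiers is in Section~\ref{sec:undec}.
Section~\ref{sec:conclusion} lists some open questions.

\section{Presburger quantifiers}
\label{sec:presburger}

We write $[k]$ for $\{1,\ldots,k\}$ and $\Ninf$ for $\N\cup\{\infty\}$, where $0\in\N$.
As in~\cite{LT24}, $\infty$ is the largest element, a sum with a summand $\infty$
is $\infty$, $0\cdot\infty=0$, and $n\cdot\infty=\infty$ for $n\geq1$.

\subsection*{Linear constraints}
A \emph{linear constraint} has the form
\[
\kappa_1z_1+\cdots+\kappa_nz_n \quad\circledast\quad
\delta+\lambda_1z_1+\cdots+\lambda_nz_n,
\]
where the coefficients are in $\N$ and $\circledast$ is $=$, $\leq$, $\geq$ or
$\equiv_d$ with $d\geq 1$.
A congruence $\equiv_d$ holds if both sides are finite and they are congruent modulo $d$.
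A \emph{Presburger quantifier} is a set $S\subseteq\Ninf^n$ defined by a Boolean
combination of linear constraints. Let $\mathbf{e}_i$ be the $i$th unit vector.

\begin{defi}
A Presburger quantifier $S$ is \emph{periodic} if there is $d\geq1$ such that
\[
\bar a\in S \iff \bar a+d\,\mathbf{e}_i\in S
\qquad\text{for all $\bar a\in\Ninf^n$ and all $i$ with $a_i\geq1$.}
\]
It is \emph{periodic over $\N$} if this holds with $\N^n$ in place of $\Ninf^n$.
\end{defi}

Thus, a periodic quantifier only sees whether each argument is $0$, is $\infty$,
or is a positive integer with a given residue modulo $d$.
The quantifiers $z\geq1$, $z\equiv_2 1$ and $z=1+z$ are periodic.
The quantifiers $z\geq2$ and $z_1\leq z_2$ are not.

\subsection*{Gadgets}
An \emph{$S$-gadget} is a Boolean combination of conditions $z\geq1$ and
$S(t_1,\ldots,t_n)$, where $z$ is a variable and each $t_i$ is a sum of distinct
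variables and a natural number.
It \emph{pins} the variable $z$ if it has a solution and $z=1$ in every solution.

\begin{lem}
\label{lem:pin}
If $S$ is not periodic, then some $S$-gadget pins a variable, with solutions taken in $\Ninf$.
If $S$ is not periodic over $\N$, then the same holds with solutions taken in $\N$.
\end{lem}
\begin{proof}
The two statements have the same proof.
Suppose that the definition of $S$ has $r$ constraints.
Let $d$ be the product of its moduli and let $m=2dr$.
Let $\Delta(\bar z)$ say that exactly one of $\bar z$ and $\bar z+d\,\mathbf{e}_1$ is in $S$.
After permuting the coordinates, we may assume that the set
\[
P=\{a_1\geq1 \mid \Delta(a_1,a_2,\ldots,a_n)\text{ for some }a_2,\ldots,a_n\}
\]
is not empty. Note that $\Delta$ fails if $a_1=\infty$.

Fix $a_2,\ldots,a_n$ and let $a_1$ run through $\N$.
The truth value of a congruence has period $d$, and the truth value of any other
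constraint changes at most twice.
Hence $\Delta$ holds for at most $m$ values of $a_1$.

If $P$ has a largest element $b$, then
$\Delta(x_1+\cdots+x_b,z_2,\ldots,z_n)\wedge\bigwedge_l x_l\geq1$ pins $x_1$.
Otherwise, consider the gadget
\[
\Gamma_0 \ :=\ \bigwedge_{l=1}^m x_l\geq1\ \wedge\
\bigwedge_{j=0}^m\Delta\big(z_1+x_1+\cdots+x_j+(m-j),\,z_2,\ldots,z_n\big).
\]
Since $P$ has an element larger than $m$, there is a solution in which all $x_l$ are $1$.
There is no solution in which all $x_l$ are at least $2$, because the $m+1$ first
arguments would then be finite and distinct.
Obtain $\Gamma_l$ from $\Gamma_{l-1}$ by replacing $x_l$ with the sum of two new
variables, each required to be at least $1$. This amounts to imposing $x_l\geq2$.
Let $l\leq m$ be least such that $\Gamma_l$ has no solution.
Then $\Gamma_{l-1}$ pins $x_l$.
\end{proof}

We will also use the fact that the solvability of a system of linear congruences
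modulo $d$, with all numbers in binary, is decidable in polynomial time.
This follows from the corresponding result for linear equations over $\Z$~\cite{KB79}.

\section{The guarded fragment with congruence quantifiers}
\label{sec:logic}

Vocabularies consist of constants and of predicates of any arity, including $0$.
Equalities count as atoms.

\subsection*{Congruence quantifiers}
Let $\bar x$ and $\bar y$ be disjoint tuples of variables.
A \emph{counting term with parameters $\bar x$} is an expression
$\#^{\alpha}_{\bar y}[\varphi]$, where the \emph{guard} $\alpha$ is an atom whose
variables are exactly $\bar x\bar y$, and the free variables of $\varphi$ are among them.
Its value at $\bar a$ is the number of tuples $\bar b$ such that $\bar a\bar b$
satisfies $\alpha\wedge\varphi$. All infinite cardinalities are given the value $\infty$.
The tuple $\bar y$ may be empty, in which case the value is $0$ or $1$.
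We abbreviate $\#^\alpha_{\bar y}[\top]$ to $\#_{\bar y}\,\alpha$.

A \emph{congruence quantifier} is a formula
\[
\lambda_1t_1+\cdots+\lambda_nt_n\ \equiv_d\ \delta,
\]
where $\lambda_i\geq1$ and the $t_i$ are counting terms with the same parameters $\bar x$.
Its free variables are $\bar x$. It is evaluated in $\Ninf$, and its numbers are written in binary.

\subsection*{The logics}
The class $\GF$ is generated from the atoms by Boolean connectives and guarded
quantification $\exists\bar y\,(\alpha\wedge\varphi)$, where the atom $\alpha$ contains
$\bar y$ and the free variables of $\varphi$.
The class $\GM$ is, in addition, closed under congruence quantifiers.
For a set $\cS$ of Presburger quantifiers, the class $\GF[\cS]$ is instead closed under
forming $S(t_1,\ldots,t_n)$, where $S\in\cS$ and the $t_i$ are counting terms with the
same parameters.

\begin{rem}
\label{rem:finite}
The formula $t\equiv_1 0$ says that $t$ is finite.
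We write it as $t<\infty$, and its negation as $t=\infty$.
So $\#_y(y=y)<\infty$ says that the structure is finite, and
$\#_{\bar y}R(\bar y)<\infty$ says that the relation $R$ is finite.
\end{rem}

\begin{rem}
\label{rem:treewidth}
Let $\Phi$ be the conjunction of the following sentences, where $c$ is a constant.
\begin{align*}
&\#_y(y=y)=\infty,\qquad
\forall x\,\big(\#_yE(x,y)<\infty\ \wedge\ \#_{yz}P(x,y,z)<\infty\big),\\
&\forall xyz\,\big(P(x,y,z)\to P(x,z,y)\wedge E(y,z)\wedge y\neq z\big),\\
&\forall xyz\,\big(P(x,y,z)\to y=x\ \vee\ y=c\ \vee\ \#_zP(x,y,z)\equiv_2 0\big),\\
&\forall x\,\big(x\neq c\to\#_zP(x,x,z)\equiv_2 1\big).
\end{align*}
It has a model on $\N$: take $c=0$, let $E(y,z)$ mean $|y-z|=1$, and let $P(x,y,z)$
mean $E(y,z)$ and $y,z\leq x$.

Now take any model and any element $a\neq c$.
Then $P(a,\cdot,\cdot)$ is a finite undirected graph in which $a$ has odd degree and all
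vertices other than $a$ and $c$ have even degree.
By the handshake lemma, it contains a simple path from $c$ to $a$, which is also an $E$-path.
For each $n$, only finitely many $E$-paths of length at most $n$ start at $c$.
So the paths of infinitely many elements $a$ begin with the same $n$ vertices.
Hence the Gaifman graph contains the complete bipartite graph $K_{n,n}$ for every $n$,
and every model of $\Phi$ has infinite treewidth.
\end{rem}

A sentence is in \emph{normal form} if it is a conjunction of \emph{universal conjuncts}
$\forall\bar x\,(\alpha\to\beta)$, where $\alpha$ is an atom containing $\bar x$ and
$\beta$ is quantifier-free, and of \emph{counting conjuncts}
\begin{equation}
\label{eq:nf}
\forall\bar x\,\Big(p(\bar x)\ \to\
\sum_i\lambda_i\cdot\#_{\bar y_i}R_i(\bar x,\bar y_i)\ \ \circledast\Big).
\end{equation}
Here $p$ and the $R_i$ are predicates, $\lambda_i\geq1$, and the test $\circledast$ is
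``$\geq1$'', ``$=\infty$'' or ``$\equiv_d\delta$''.
The modulus $d$ is the same in all conjuncts.

\begin{lem}
\label{lem:nf}
From a $\GM$ sentence $\varphi$ one can compute in polynomial time a sentence $\Psi$ in
normal form such that $\Psi$ implies $\varphi$ and every model of $\varphi$ expands to a
model of $\Psi$. An arity bound of at least two is preserved.
This also holds if repeated subformulas of $\varphi$ are stored only once.
\end{lem}
\begin{proof}
We rename subformulas in the usual way.
For each subformula $\psi(\bar x)$ introduce predicates $\psi^+(\bar x)$ and $\psi^-(\bar x)$.
Regard $\exists\bar y\,(\alpha\wedge\chi)$ as $\#^\alpha_{\bar y}[\chi]\geq1$.
For each counting term $t=\#^\alpha_{\bar y}[\chi]$ introduce a predicate $R_t(\bar x,\bar y)$,
and write $\#R_t$ for $\#_{\bar y}R_t(\bar x,\bar y)$.
The sentence $\Psi$ asserts $\varphi^+$ and the universal closures of the following formulas.
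\begin{itemize}
\item For an atom $\psi$: $\psi^+\to\psi$ and $\psi^-\to\neg\psi$.
\item For $\psi=\neg\chi$: $\psi^+\to\chi^-$ and $\psi^-\to\chi^+$.
\item For $\psi=\chi_1\wedge\chi_2$: $\psi^+\to\chi_1^+\wedge\chi_2^+$ and
$\psi^-\to\chi_1^-\vee\chi_2^-$.
\item For $t=\#^\alpha_{\bar y}[\chi]$: $R_t\to\alpha\wedge\chi^+$ and $\alpha\to R_t\vee\chi^-$.
\item For $\psi=(t\geq1)$: $\psi^+\to\#R_t\geq1$ and $R_t\to\neg\psi^-$.
\item For $\psi=(\sum_{i=1}^n\lambda_it_i\equiv_e\delta)$, with new predicates
$p_i(\bar x)$ and $B_j(\bar x)$, where $0\leq j\leq\log_2e$:
\begin{align*}
\psi^+&\to\textstyle\sum_i\lambda_i\#R_{t_i}\equiv_e\delta,
&\psi^-&\to p_0\vee\cdots\vee p_n,\\
p_0&\to\textstyle\sum_i\lambda_i\#R_{t_i}+\sum_j2^j\#B_j\equiv_e\delta,
&p_i&\to\#R_{t_i}=\infty\quad(i\geq1),
\end{align*}
and a formula saying that if $p_0$ holds, then the bits $B_j$ encode a number in $[e-1]$.
Here $\#B_j$ counts the empty tuple.
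\end{itemize}
By induction, in every model of $\Psi$ the predicate $\psi^+$ implies $\psi$, the predicate
$\psi^-$ implies $\neg\psi$, and $R_t$ is equivalent to $\alpha\wedge\chi$.
Conversely, in a model of $\varphi$ we interpret these predicates as $\psi$, $\neg\psi$ and
$\alpha\wedge\chi$, and let the $p_i$ and $B_j$ record why a congruence fails.
Finally, let $d$ be the product of the moduli, and multiply each congruence modulo $e$ by $d/e$.
\end{proof}

\section{The satisfiability of \texorpdfstring{$\GM$}{GF[mod]} over arbitrary structures}
\label{sec:main}

Throughout this section we fix a sentence $\Psi$ in normal form, with modulus $d$, and a
positive existential sentence $Q$. We will decide whether $\Psi\wedge\neg Q$ has a model.
Plain satisfiability is the case $Q=\bot$.
Let $w\geq2$ bound the arities in $\Psi$ and $Q$.
We may assume that there is at least one constant.
An element is \emph{named} if it is the value of a constant.

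Section~\ref{subsec:terminology} fixes the terminology and
Section~\ref{subsec:constructions} gives the two constructions from which we build models.
Satisfiability is characterised in Section~\ref{subsec:char}.
The algorithm and its analysis are in Sections~\ref{subsec:algo} and~\ref{subsec:complexity}.

\subsection{Terminology}
\label{subsec:terminology}

\subsubsection*{The query rules}
Write $Q$ as a disjunction of at most exponentially many conjunctive queries, each with at
most $h$ variables and $h$ atoms, where $h$ is the length of $Q$.
Remove by substitution the equalities that contain a variable.
We view each conjunctive query $q$ as a non-empty set of atoms, adding $c=c$ if necessary.
For each non-empty $B\subseteq q$ and each $W\subseteq\var(B)$, we add to the vocabulary a
predicate $M_{B,W}$ whose arguments are the variables in $W$.
Its intended meaning is that the values of $W$ extend to a match of $B$.
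The \emph{query rules} are the universal closures of the following formulas, for all $q$,
all $\beta\in q$ and all $B,B'\subseteq q$:
\begin{align*}
&\beta\to M_{\{\beta\},\var(\beta)},\qquad\quad
M_{B,W}\to M_{B,W'}\ \text{ if }W'\subseteq W,\qquad\quad \neg M_{q,\emptyset},\\
&M_{B,W}\wedge M_{B',W'}\to M_{B\cup B',W\cup W'}\
\text{ if }\var(B)\cap\var(B')\subseteq W\cap W'.
\end{align*}
Under the intended meaning, they hold in every model of $\neg Q$.

\subsubsection*{Complexes}
For a finite set $I$ of integers and $J\subseteq[|I|]$, let $I\circ J$ be the image of $J$
under the increasing enumeration of $I$.

\begin{defi}
A \emph{complex} $K$ is a set of \emph{cells}.
Each cell $s$ has a \emph{rank} $|s|\leq w$ and, for each $J\subseteq[|s|]$, a \emph{face}
$s|_J\in K$ of rank $|J|$. We require $s|_{[|s|]}=s$ and $(s|_I)|_J=s|_{I\circ J}$.
An \emph{extension} of $s$ is a pair $(t,J)$ with $t|_J=s$.
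The set of these, which includes the trivial extension $(s,[|s|])$, is denoted by $\Ext_K(s)$.
\end{defi}

A \emph{subcomplex} is a subset closed under faces, and a \emph{morphism} is a map that
preserves ranks and faces. The product $K\times L$ consists of the pairs of cells of equal rank.
Cells of rank $0$ are \emph{roots} and cells of rank $1$ are \emph{vertices}.
The $i$th vertex of $s$ is $s|_{\{i\}}$.
A complex is \emph{regular} if it has exactly one root and the vertices of each cell are
pairwise distinct. It is \emph{simple} if, moreover, different cells have different sets of vertices.

Let $K$ be simple. A set of vertices \emph{spans a cell} if it is the vertex set of a cell.
Two distinct vertices are \emph{neighbours} if they span a cell.
We write $K[U]$ for the subcomplex of cells whose vertices all lie in $U$.
A non-empty set $U$ of vertices is an \emph{obstruction} if there is no $v\in U$ such that
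$v$ and all its neighbours in $U$ together span a cell.
A finite simple complex without obstructions is \emph{acyclic}.

\subsubsection*{Types}
A \emph{$k$-type} is a structure with domain $D\uplus[k]$, where $D$ is a partition of the set
of constants and each constant denotes its class.
It is \emph{compatible} if it satisfies the universal conjuncts of $\Psi$ and the query rules.
The compatible $k$-types with $k\leq w$ form a finite complex $T$, in which $\tau|_J$ is the
substructure induced on $D\cup J$, with $J$ renumbered in increasing order.
A \emph{typed} complex is a complex with a morphism to $T$.
The image of a cell is called its type.

A \emph{requirement} $\rho$ of a $k$-type $\tau$ consists of a counting conjunct~\eqref{eq:nf}
and a tuple $\bar a$ such that $\tau\models p(\bar a)$ and every element of $[k]$ occurs in $\bar a$.
If the test is a congruence, we call $\rho$ a \emph{congruence requirement} and denote its
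right-hand side by $\delta_\rho$. Otherwise we call it a \emph{witness requirement}.
For an extension $(\sigma,J)$ of $\tau$, regard $\bar a$ as a tuple of $\sigma$ via $J$, and put
\[
a_\rho(\sigma,J)\ :=\ \sum_i\lambda_i\cdot
\big|\{\bar b\mid\sigma\models R_i(\bar a,\bar b)
\text{ and every element of $[|\sigma|]$ occurs in }\bar a\bar b\}\big|.
\]
The cells of a typed complex $K$ inherit their requirements and the numbers $a_\rho$ from their types.
A requirement $\rho$ of a cell $s$ is \emph{met} if
\[
\val_K(s,\rho)\ :=\ \sum_{(t,J)\in\Ext_K(s)}a_\rho(t,J)\ \in\ \Ninf
\]
passes the test of $\rho$.
We call $K$ \emph{tame} if this value is finite for all congruence requirements.

A simple typed complex $K$ defines a structure $\cA_K$.
Its domain consists of the vertices and the set $D$ given by the type of the root.
For each cell, we place a copy of its type on $D$ and its vertices, and we take the union of these copies.
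The common vertices of two cells span a common face, so the copies agree where they overlap.
Hence each cell induces its type in $\cA_K$, and each fact of $\cA_K$ lies in the copy of some type.

\begin{lem}
\label{lem:met}
Let $K$ be a simple typed complex.
Then $\cA_K\models\Psi$ if and only if all requirements of all cells are met.
\end{lem}
\begin{proof}
A tuple that satisfies a guard lies in a copy of a compatible type, so the universal conjuncts hold.
Consider a conjunct~\eqref{eq:nf} and a tuple $\bar a$ that satisfies $p$.
The unnamed elements of $\bar a$ span a unique cell $s$.
This gives a requirement $\rho$ of $s$, and every requirement arises in this way.
If $R_i(\bar a,\bar b)$ holds, then the unnamed elements of $\bar a\bar b$ span a unique cell $t$,
and $s=t|_J$ for a unique $J$.
Grouping the tuples $\bar b$ by $(t,J)$ shows that the sum in~\eqref{eq:nf} equals $\val_K(s,\rho)$.
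\end{proof}

\begin{lem}
\label{lem:acyclic}
If $K$ is an acyclic typed complex, then $\cA_K\not\models Q$.
\end{lem}
\begin{proof}
Suppose that $g$ is a match of a disjunct $q$.
We maintain a set $U$ of vertices and a partition of $q$ into blocks with the following
properties, where $W_U(B)=\{x\in\var(B)\mid g(x)\in U\cup D\}$.
\begin{itemize}
\item For each block $B$, the atom $M_{B,W_U(B)}$ holds under $g$.
\item A variable that occurs in two blocks is mapped into $U\cup D$.
\end{itemize}
Initially $U$ contains all vertices and the blocks are singletons.
If $U\neq\emptyset$, choose $v\in U$ that spans a cell $t$ together with its neighbours in $U$.
Consider the blocks $B$ that have a variable mapped to $v$.
The vertices in $g(W_U(B))$ occur in a common fact with $v$, so they are vertices of $t$.
The type of $t$ satisfies the query rules.
We can therefore merge these blocks, project out the variables mapped to $v$, and remove $v$ from $U$.
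Once $U$ is empty, we merge all blocks inside the type of the root and obtain $M_{q,\emptyset}$.
This contradicts compatibility.
\end{proof}

\subsection{Two constructions on complexes}
\label{subsec:constructions}

Fix a tuple in a model and count its extensions of each kind.
Summing the congruences that these extensions satisfy gives linear relations between the counts.
The next definition records these relations.

\begin{defi}
Let $K$ be a tame typed complex.
A \emph{weighting at} a cell $s$ is a map $c:\Ext_K(s)\to\Z_d$ that sends the trivial
extension to $1$ and satisfies
\begin{equation}
\label{eq:weight}
\sum_{(u,I)\in\Ext_K(t)}a_\rho(u,I)\cdot c(u,I\circ J)\ =\ \delta_\rho\cdot c(t,J)
\end{equation}
for every $(t,J)\in\Ext_K(s)$ and every congruence requirement $\rho$ of $t$.
\end{defi}

By tameness, the sum has finitely many non-zero terms.
If $K$ has one root, then a weighting at the root is a map from $K$ to $\Z_d$.
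The constant map $1$ is such a weighting exactly when all congruence requirements are met.
Our first construction turns arbitrary weightings into this one.

\begin{lem}
\label{lem:split}
Let $K$ be a tame typed complex with one root and with a weighting at every cell.
There are a finite regular complex $L$ and a non-empty subcomplex $X$ of $K\times L$,
typed through $K$, such that:
\begin{enumerate}
\item for every $(s,l)\in X$ and $(t,J)\in\Ext_K(s)$, some $((t,l'),J)$ is an extension of $(s,l)$ in $X$;
\item all congruence requirements are met in $X$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix a set of $w^2+w$ \emph{colours}.
A cell of $L$ is a tuple $\bar\gamma$ of at most $w$ distinct colours, together with an
\emph{index} in $[d]$ for each non-empty subset of these colours.
Faces are given by restriction. We attach the colours first and then the indices.

\smallskip\noindent\underline{\emph{Step 1: colours.}}
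Given distinct colours $o_{k,i}$ for $1\leq i\leq k\leq w$, we define an integer $\mu(\bar\gamma)$
for each tuple $\bar\gamma$ of $k\leq w$ colours.
For the empty tuple it is $1$. For $k\geq1$ we put
\[
\mu(\bar\gamma)\ :=\ \sum_{J\subsetneq[k]}(-1)^{k-|J|+1}\,\mu(\bar\gamma|_J)
\prod_{i\in[k]\setminus J}\mathbf{1}_{\gamma_i=o_{k,i}}.
\]
The following hold by induction on $k$.
\begin{enumerate}
\item[(a)] If $\mu(\bar\gamma)\neq0$, then $\bar\gamma$ consists of distinct colours $o_{j,i}$ with $j\leq k$.
\item[(b)] The sum of $\mu(\bar\gamma)$ over all values of one entry $\gamma_i$ is
$\mu(\bar\gamma|_{[k]\setminus\{i\}})$.
\end{enumerate}
For (b), pair each $J$ not containing $i$ with $J\cup\{i\}$.
After summing over $\gamma_i$, their terms cancel by the induction hypothesis.
The only unpaired set is $[k]\setminus\{i\}$, and its sign is positive.

Let $K_0$ consist of all $(s,\bar\gamma)$ where $s\in K$ and $\bar\gamma$ is a tuple of $|s|$ distinct colours.
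Each extension of $s$ gives at least one, and finitely many, extensions of $(s,\bar\gamma)$.
In particular, $K_0$ is tame.
To obtain a weighting at $(s,\bar\gamma)$, take a weighting $c$ at $s$, choose the colours
$o_{k,i}$ outside $\bar\gamma$ in a way that depends only on $\bar\gamma$, and put
\[
c'\big((t,\bar\gamma'),J\big)\ :=\ c(t,J)\cdot\mu\big(\bar\gamma'|_{[|t|]\setminus J}\big).
\]
In equation~\eqref{eq:weight} for $c'$, we sum over the colours of the positions of $u$ outside $I$.
By (a), we may drop the condition that all colours are distinct.
By (b), we then get the equation for $c$ multiplied by $\mu(\bar\gamma'|_{[|t|]\setminus J})$.
So $c'$ is a weighting.

\smallskip\noindent\underline{\emph{Step 2: indices.}}
Starting from $K_0$, we process the non-empty sets $C$ of at most $w$ colours in order of increasing size.
We maintain a tame complex with a weighting $c_s$ at each cell $s$.
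We denote the weighting at the root by $g$, and ensure that $g$ is $1$ on each cell whose
set of colours has been processed.

A cell has at most one face whose set of colours is $C$. We call it the \emph{$C$-face}.
For each cell $s$ whose set of colours is $C$, let $n(s)\in[d]$ represent $g(s)$.
Cells without a $C$-face are kept.
Each cell $t$ with $C$-face $s$ is replaced by copies $t^1,\ldots,t^{n(s)}$, the superscript being the index of $C$.
The face $t^j|_J$ is $(t|_J)^j$ if $t|_J$ has a $C$-face, and $t|_J$ otherwise.
Thus, the extensions of $t^j$ are the $j$th copies of the extensions of $t$.
The extensions of a kept cell are its kept extensions and all copies of the other ones.
In particular, the complex stays tame.

At a copy $t^j$, we use the $j$th copy of the weighting $c_t$.
At a kept cell $t$ other than the root, we use $c_t$, giving the weight of each replaced
extension to its first copy and $0$ to the other copies.
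In both cases, each instance of~\eqref{eq:weight} is an old instance or reads $0=0$.

At the root, we leave $g$ unchanged on the kept cells. If $t$ has the $C$-face $s=t|_J$, we put
\[
g(t^1):=g(t)-(n(s)-1)\cdot c_s(t,J),\qquad\quad g(t^j):=c_s(t,J)\quad\text{for }j\geq2.
\]
The weights of the copies of $t$ add up to $g(t)$, so the equations at the kept cells are unchanged.
All extensions of $t$ have the same $C$-face $s$.
Hence each equation at $t^j$ is a linear combination of the equations at $t$ for $g$ and for $c_s$.
Finally, $g(s^j)=1$ for all $j$, and the cells whose sets of colours were processed earlier are kept.

\smallskip
Let $X$ be the final complex. It is a subcomplex of $K\times L$.
Every step lifts each extension at least once, which gives~(1).
The weighting $g$ is constantly $1$, which gives~(2).
\end{proof}

The complex $X$ may have several cells on the same vertices, so it need not describe a structure.
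Our second construction separates such cells and also removes short cycles.
A morphism $\pi:Y\to Z$ of finite regular complexes is a \emph{cover} if, for every $y\in Y$
and every extension $(z,J)$ of $\pi(y)$, the number of cells $y'$ with $\pi(y')=z$ and
$y'|_J=y$ is positive and congruent to $1$ modulo $d$.
A composition of covers is a cover.

\begin{lem}
\label{lem:cover}
Every finite regular complex $Z$ has a cover $\pi:Y\to Z$ such that $Y$ is simple and,
for each set $U$ of at most $h$ vertices of $Y$, the restriction of $\pi$ to $Y[U]$ factors
through an acyclic complex.
\end{lem}
\begin{proof}
Let $m=d+1$. A \emph{twist} of a finite regular complex gives each vertex a finite set of labels,
and each cell a set of allowed labellings of its vertices.
The empty labelling of the root is allowed, and allowed labellings restrict to allowed labellings of faces.
Moreover, if $s$ is a face of $t$ with one vertex fewer, then the number of ways to extend an
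allowed labelling of $s$ to $t$ must be a power of $m$.
The pairs consisting of a cell and an allowed labelling then form a cover, as one sees by adding
vertices one at a time.
Several twists can be applied simultaneously by using tuples of labels.
A twist of a simple complex yields a simple complex.
In each twist below, the vertices outside the set $S$ have a single dummy label.

\smallskip\noindent\underline{\emph{Step 1: separating cells.}}
Let $s$ be a cell of $Z$ of rank at least $2$, with vertex set $S$.
Label the vertices of $S$ by elements of $\Z_m$.
For a cell $t$ that contains all of $S$, require these labels to add up to $1$ if the face of $t$
on $S$ is $s$, and to $0$ otherwise.
This is a twist, since a new vertex has $1$ or $m$ possible labels.
Apply these twists for all $s$ simultaneously.
No labelling is now allowed for two different cells on the same vertices.
So the resulting cover $Z_0$ is simple.

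\smallskip\noindent\underline{\emph{Step 2: removing obstructions.}}
Let $S$ be an obstruction of a finite simple complex, and fix $v_0\in S$.
For $v\in S$, let $N(v)$ be the set of neighbours of $v$ in $S$.
A label of $v$ is a map $f_v:N(v)\to\Z_m$ whose values add up to $1$ if $v=v_0$, and to $0$ otherwise.
A labelling of a cell is allowed if $f_u(v)+f_v(u)=0$ for all its distinct vertices $u,v\in S$.

Suppose that a vertex $v\in S$ is added to a face to form the cell $t$.
As $S$ is an obstruction, the number $j$ of elements of $N(v)$ outside $t$ is positive.
So $v$ has $m^{j-1}$ possible labels, and we have a twist.
In the resulting cover, one cannot choose a preimage of each $v\in S$ so that neighbours remain neighbours.
Indeed, the sum of all values $f_v(u)$ would be $1$ when grouped by vertices, and $0$ when grouped
by pairs of neighbours.

\smallskip\noindent\underline{\emph{Step 3: iteration.}}
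Obtain $Z_{i+1}$ from $Z_i$ by applying the twists for all obstructions of $Z_i$ simultaneously.
Let $Y=Z_n$ with $n=(h+1)^3$.
Given $U$, let $U_i$ be its image in $Z_i$.
By the pigeonhole principle, there are $i<j$ such that $Z_i[U_i]$ and $Z_j[U_j]$ have the same
number of vertices and the same number of cells of rank $2$.
The projection from $U_j$ to $U_i$ is then an isomorphism of the neighbour graphs.
Composing its inverse with the projection to $Z_{i+1}$, we get a choice of preimages of $U_i$
in $Z_{i+1}$ under which neighbours remain neighbours.
By Step~2, no subset of $U_i$ is an obstruction.
So $Z_i[U_i]$ is acyclic, and the restriction of $\pi$ factors through it.
\end{proof}

\subsection{The characterisation of the satisfiability of
\texorpdfstring{$\Psi\wedge\neg Q$}{the input}}
\label{subsec:char}

A \emph{level tuple} is a tuple $\bar n=(n_1,\ldots,n_k)$ of natural numbers with
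$n_1\leq\cdots\leq n_k$ and $k\leq w$.
Putting $n_0=0$, its \emph{increments} are the numbers $n_i-n_{i-1}$.
Its \emph{pattern} is the tuple $\bar p\in\{0,1,2\}^k$ with $p_i=\min(n_i-n_{i-1},2)$.
The pattern of $\bar n$ determines the pattern of each subtuple.
Hence the pairs $(\sigma,\bar p)$ of a compatible $k$-type and a pattern of length $k$ form a
finite typed complex.

Such a pair is \emph{admissible} if, for each $J\subseteq[k]$ and each congruence requirement
$\rho$ of $\sigma|_J$,
\[
a_\rho(\sigma,J)>0\quad\text{implies}\quad\sum_{i>\max J}p_i\leq1,
\]
where $\max\emptyset=0$.
Informally, whatever is counted by a congruence lies at most one level above its parameters.
Let $G_\Psi$ be the complex of those pairs all of whose faces are admissible.

A \emph{lift} of a cell $(\sigma,\bar p)$ is a pair $(\sigma,\bar n)$ where $\bar n$ has pattern $\bar p$.
For a subcomplex $H$ of $G_\Psi$, let $\widehat H$ be the typed complex of all lifts of its cells.
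It is tame by admissibility.
For a lift $\hat t$ of $t$ and an extension $(u,I)$ of $t$, let $\nu(\hat t;u,I)\in\Ninf$ be the
number of lifts $\hat u$ of $u$ with $\hat u|_I=\hat t$.

\begin{defi}
\label{def:system}
For a cell $s$ of $H$, the system $\cZ^H_s$ has an unknown $z_{t,J}\in\Z_d$ for each $(t,J)\in\Ext_H(s)$.
It consists of the equation $z_{s,[|s|]}=1$ and the equations
\begin{equation}
\label{eq:system}
\sum_{(u,I)\in\Ext_H(t)}a_\rho(u,I)\cdot\nu(\hat t;u,I)\cdot z_{u,I\circ J}\ =\ \delta_\rho\cdot z_{t,J}
\end{equation}
for all $(t,J)\in\Ext_H(s)$, all congruence requirements $\rho$ of $t$ and all lifts $\hat t$ of $t$.
\end{defi}

The coefficients are finite by tameness.
The system says precisely that the map $(\hat t,J)\mapsto z_{t,J}$ is a weighting in $\widehat H$
at every lift of $s$.
It may have infinitely many equations, but Lemma~\ref{lem:short} will show that a few of them suffice.

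\begin{defi}
\label{def:bad}
A cell $s$ is \emph{bad} in $H$ if some witness requirement of some lift of $s$ is not met in
$\widehat H$, or if $\cZ^H_s$ has no solution.
A subcomplex $H$ of $G_\Psi$ is \emph{good} if it is non-empty and none of its cells is bad in $H$.
\end{defi}

\begin{thm}
\label{thm:char}
The sentence $\Psi\wedge\neg Q$ is satisfiable if and only if $G_\Psi$ has a good subcomplex.
\end{thm}
\begin{proof}
{\bf (only if)}
Let $\cA\models\Psi\wedge\neg Q$. We may assume that $\cA$ is countable.
To see this, start with the named elements and keep adding, for each tuple and each counting term
of $\Psi$, all its witnesses if there are finitely many, and a countably infinite set of them otherwise.
The resulting substructure has the same counts.

Give the predicates $M_{B,W}$ their intended meaning, and identify the unnamed elements with a
subset of $\N$, which may be finite.
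In this proof, a \emph{tuple} is a strictly increasing tuple of at most $w$ unnamed elements.
The tuples form a simple typed complex whose structure agrees with $\cA$ on the predicates of $\Psi$.
By Lemma~\ref{lem:met}, all its requirements are met.

A \emph{box} is a product $[l_1,r_1)\times\cdots\times[l_k,r_k)$ of finite intervals of $\N$.
For each $k$-type $\sigma\in T$ and each $J\subseteq[k]$, we define two functions of the
endpoints of a box.
\begin{itemize}
\item $F_\sigma$ tells whether the box contains a tuple of type $\sigma$.
\item $F_{\sigma,J}$ is the number, modulo $d$, of tuples $\bar b$ of type $\sigma$ in the box
such that $\bar b|_J$ is the lexicographically least tuple of type $\sigma|_J$ in $\prod_{i\in J}[l_i,r_i)$.
\end{itemize}
These are finitely many functions with finite ranges.
By Ramsey's theorem, there is an infinite set $E$ of positive integers such that, on arguments
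from $E\cup\{0\}$, their values depend only on the order type of the arguments and on which of them are $0$.

Put $e_0=0$ and choose $e_1<e_2<\cdots$ in $E$ so that the following holds for all $n\geq0$.
\begin{itemize}
\item[$(*)$]
Suppose that all entries of $\bar b|_J$ are below $e_{n+1}$, and that $a_\rho(\bar b,J)>0$ for a
congruence requirement $\rho$ of $\bar b|_J$. Then all entries of $\bar b$ are below $e_{n+2}$.
\end{itemize}
This is possible because there are finitely many tuples below $e_{n+1}$, and their congruence
requirements have finite values.

We say that a tuple \emph{realises} $(\sigma,\bar n)$ if it has type $\sigma$ and lies in the box
$\prod_i[e_{n_i},e_{n_i+1})$. Each pair is realised by finitely many tuples.
The pattern of $\bar n$ determines the order type of the endpoints of this box, and which of them are $0$.
So the values of $F_\sigma$ and $F_{\sigma,J}$ on this box depend only on the pattern.

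Let $H$ consist of the pairs $(\sigma,\bar p)$ that have a realised lift.
It contains a root and is closed under faces. By $(*)$, it is a subcomplex of $G_\Psi$.
By the invariance of $F_\sigma$, the cells of $\widehat H$ are exactly the realised pairs.
The witness requirements are therefore met in $\widehat H$.
For the test ``$=\infty$'', note that infinitely many tuples realise infinitely many pairs.

It remains to solve $\cZ^H_s$ for $s\in H$.
For $t=(\sigma,\bar p)$, let $z_{t,J}$ be the common value of $F_{\sigma,J}$ on the boxes of the lifts of $t$.
Fix a lift $\hat s$ of $s$, and let $\bar a$ be the least tuple that realises it.
For every extension $(\hat t,J)$ of $\hat s$, the value $z_{t,J}$ is the number, modulo $d$, of
tuples $\bar b$ that realise $\hat t$ and satisfy $\bar b|_J=\bar a$.
In particular, the trivial extension gets the value $1$.
For each such $\bar b$ and each congruence requirement $\rho$ of $t$, we have
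\[
\sum_{(\hat u,I)\in\Ext_{\widehat H}(\hat t)}a_\rho(\hat u,I)\cdot
\big|\{\bar b'\mid\bar b'\text{ realises }\hat u\text{ and }\bar b'|_I=\bar b\}\big|
\ \equiv_d\ \delta_\rho.
\]
Summing over these finitely many $\bar b$ gives~\eqref{eq:system}.
As $\hat s$ was arbitrary, all equations of $\cZ^H_s$ hold. So $H$ is good.

\smallskip
{\bf (if)}
Let $H$ be good. A cell and its extensions have the same root, so we may assume that $H$ has only one root.
The complex $\widehat H$ is tame, its witness requirements are met, and it has a weighting at every cell.
Lemma~\ref{lem:split} gives a complex $X$ whose cells are triples $(\sigma,\bar n,l)$ with $l\in L$.
All requirements are met in $X$: the witness requirements by item~(1), and the others by item~(2).

Let $T_0$ be the complex of the types that occur in $H$.
The complex $Z=T_0\times L$ is finite, regular and typed.
Take the cover $\pi:Y\to Z$ of Lemma~\ref{lem:cover}, and define the typed complex
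\[
K\ :=\ \{(y,\bar n)\mid y\in Y\text{ and }(\sigma,\bar n,l)\in X,\text{ where }\pi(y)=(\sigma,l)\}.
\]
It is simple. Indeed, the vertices $(y|_{\{i\}},n_i)$ of a cell are distinct, their set determines $y$
because $Y$ is simple, and then it determines $\bar n$.

Consider a cell of $K$ and its image in $X$.
Since $\pi$ is a cover, each extension of the image comes from a finite positive number of
extensions of the cell, and this number is $1$ modulo $d$.
So positive values stay positive, infinite values stay infinite, and finite values stay finite
with the same residue.
Hence all requirements are met in $K$, and $\cA_K\models\Psi$ by Lemma~\ref{lem:met}.

Finally, suppose that $\cA_K\models Q$.
A type-preserving morphism of simple complexes induces a homomorphism of their structures.
So the projection to $Y$ shows that $\cA_{Y[U]}\models Q$ for some set $U$ of at most $h$ vertices.
By Lemma~\ref{lem:cover}, $Q$ then holds in the structure of an acyclic complex, typed through $Z$.
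This contradicts Lemma~\ref{lem:acyclic}.
\end{proof}

The proof also gives a substitute for the finite model property.

\begin{cor}
If $\Psi\wedge\neg Q$ is satisfiable, then it has a model that is first-order interpretable in $(\N,<)$.
\end{cor}
\begin{proof}
The weightings obtained from the systems $\cZ^H_s$ depend on level tuples only through their patterns.
Both steps of Lemma~\ref{lem:split} preserve this property, and the numbers $n(s)$ inherit it.
So whether $(y,\bar n)\in K$ depends only on $y$ and the pattern of $\bar n$.
The complex $Y$ is finite, and each pattern is definable in $(\N,<)$.
\end{proof}

\subsection{The algorithm}
\label{subsec:algo}

By Theorem~\ref{thm:char}, it is enough to search for a good subcomplex. We do so by elimination.

\begin{algo}
\label{alg:main}
The input is a sentence $\Psi$ in normal form and a positive existential sentence $Q$.
\begin{enumerate}
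\item Set $H:=G_\Psi$.
\item While some cell $s$ is bad in $H$, delete every cell that has $s$ as a face, including $s$.
\item Accept if and only if $H$ is not empty.
\end{enumerate}
\end{algo}

\begin{lem}
\label{lem:correct}
Algorithm~\ref{alg:main} accepts if and only if $\Psi\wedge\neg Q$ is satisfiable.
\end{lem}
\begin{proof}
If it accepts, then the final $H$ is good.
Conversely, let $H_0$ be good. We show that $H_0\subseteq H$ is an invariant.
Since $H_0$ is closed under faces, it suffices to show that no $s\in H_0$ is bad in $H$.
Witness requirements remain met when cells are added.
A solution of $\cZ^{H_0}_s$, extended by zeros, solves $\cZ^H_s$.
This is because a cell outside $H_0$ has no extension in $H_0$, so its equations read $0=0$.
\end{proof}

\subsection{The complexity analysis of Algorithm~\ref{alg:main}}
\label{subsec:complexity}

Call a lift \emph{short} if all its increments are at most $3w$.

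\begin{lem}
\label{lem:short}
Restricting Definitions~\ref{def:system} and~\ref{def:bad} to short lifts of $t$ and of $s$,
respectively, does not change which cells are bad.
\end{lem}
\begin{proof}
Let $\hat t$ be a lift of $t$ with increments $g_1,\ldots,g_k$.
Let $(u,I)$ be an extension of $t$, where $I=\{i_1<\cdots<i_k\}$, and put $i_0=0$.
To extend $\hat t$ to a lift of $u$, we split each $g_l$ into the increments at the positions
$i_{l-1}+1,\ldots,i_l$, and we choose the increments after position $i_k$.
The last choice can be made in one or in infinitely many ways, independently of $\hat t$.
Suppose that the pattern of $u$ at the positions $i_{l-1}+1,\ldots,i_l$ has sum $b\leq2w$
and has $j\leq w$ entries equal to $2$. The number of ways to split $g_l$ is
\[
0\ \text{ if }g_l<b,\qquad
\mathbf{1}_{g_l=b}\ \text{ if }j=0,\qquad
\binom{g_l-b+j-1}{j-1}\ \text{ otherwise.}
\]
The number $\nu(\hat t;u,I)$ is the product of these $k+1$ numbers of choices.

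It follows that replacing an increment $g_l>2w$ by $2w+1$ does not change whether $\nu$ is zero,
positive and finite, or infinite. This settles the witness requirements.

For the systems, represent the unknowns by integers, and fix all increments of $\hat t$ except $g_l$.
For $g_l>2w$, the difference of the two sides of~\eqref{eq:system} is an integer-valued polynomial
in $g_l$ of degree less than $w$.
Its $w$th finite difference vanishes.
So if it is divisible by $d$ for $g_l=2w+1,\ldots,3w$, then it is divisible by $d$ for all $g_l>2w$.
Applying this to one increment after another, we derive all equations from those for short lifts.
\end{proof}

\begin{thm}
\label{thm:main}
The following hold over arbitrary structures, and also over finite structures.
\begin{enumerate}
\item The satisfiability problem for $\GM$ is 2-$\EXP$-complete.
\item For each fixed arity bound $w\geq2$, it is $\EXP$-complete.
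\item Deciding whether a $\GM$ sentence entails a positive existential sentence is 2-$\EXP$-complete.
\end{enumerate}
\end{thm}
\begin{proof}
By Remark~\ref{rem:finite} and Lemmas~\ref{lem:nf} and~\ref{lem:correct}, for the upper bounds it
suffices to analyse Algorithm~\ref{alg:main}. Let $n$ be the length of its input.
Including the $M_{B,W}$, there are $2^{O(n)}$ predicates, each of arity $O(n)$.
A type has $O(n)$ elements, and hence $2^{O(n\log n)}$ possible facts.
So $G_\Psi$ can be built in doubly exponential time.
If $w$ is fixed and $Q=\bot$, then a type has polynomially many possible facts, and $G_\Psi$ can be
built in exponential time.

Let $N$ be the number of cells of $G_\Psi$.
A cell has at most $2^wN$ extensions, $n^{O(w)}$ requirements and $(3w+1)^w$ short lifts.
The numbers $\nu$ are given by the formula in the proof of Lemma~\ref{lem:short}.
Since linear congruences can be solved in polynomial time, we can test whether a cell is bad
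in time polynomial in $N$ and $n^w$. The algorithm makes $O(N^2)$ such tests.

The lower bounds hold already for $\GF$, which has the finite model property~\cite{Gra99}.
\end{proof}

The guarded negation fragment~\cite{BCS15} is generated from the atoms by $\wedge$, $\vee$,
$\exists$ and the rule $\alpha\wedge\neg\varphi$, where the atom $\alpha$ contains the free variables of $\varphi$.
Let $\mathsf{GN}[\equiv]$ be its extension with the rule $\alpha\wedge\mathcal{P}$.
Here $\mathcal{P}$ is a congruence quantifier over $\mathsf{GN}[\equiv]$ formulas whose
parameters occur in $\alpha$.

\begin{cor}
\label{cor:gn}
Satisfiability and finite satisfiability of $\mathsf{GN}[\equiv]$ are 2-$\EXP$-complete.
\end{cor}
\begin{proof}
The lower bounds are in~\cite{BCS15}, and we use the same reduction for the upper bounds.
Work from the innermost subformulas outwards.
Let $\varphi$ be a positive existential formula that occurs under a negation or in a counting
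term, with guard $\alpha(\bar x)$.
Introduce predicates $R$ and $R'$, and assert
\[
\forall\bar x\,(\alpha\to R\vee R'),\qquad
\forall\bar x\,(R\to\alpha\wedge\varphi),\qquad
\neg\exists\bar x\,(R'\wedge\varphi).
\]
These make $R$ equivalent to $\alpha\wedge\varphi$.
The second sentence becomes guarded when we put $\varphi$ in prenex form and add a new guard
on all its variables.
After replacing such formulas $\varphi$ by $R$, the enclosing formula $\alpha\wedge\neg R$ or
$\alpha\wedge\mathcal{P}$ is in $\GM$.
We replace it by a new atom, which is defined by two guarded implications.
The positive existential sentence that remains at the end also receives a new guard.
The result is the conjunction of a $\GM$ sentence and a negated positive existential sentence,
of polynomial size. Now apply Theorem~\ref{thm:main}(3).
\end{proof}

\subsection{Comparison with the algorithm of Lu and Tan}

The linear systems of~\cite{LT24} describe the neighbours of one element, and their solutions
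are assembled along a tree.
With ternary predicates, the neighbours of an element form a graph that must satisfy constraints
of its own. For instance, it cannot have an odd number of vertices, all of odd degree.
This is why $\cZ^H_s$ contains the congruences of all the cells that extend $s$.
The levels take the place of the tree, which is ruled out by Remark~\ref{rem:treewidth}.
On the other hand, the algorithm of~\cite{LT24} handles linear inequalities, and ours does not.
The next section shows that this loss is unavoidable.

\section{The undecidability of the remaining quantifiers}
\label{sec:undec}

\begin{thm}
\label{thm:dichotomy}
Let $\cS$ be a finite set of Presburger quantifiers.
If all of them are periodic, then the satisfiability problem for $\GF[\cS]$, with equality,
is 2-$\EXP$-complete.
Otherwise it is undecidable, even without constants, with only single variables being counted,
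and under an arity bound that depends on $\cS$.
The same holds for finite satisfiability, with ``periodic over $\N$'' in place of ``periodic.''
\end{thm}
\begin{proof}
If $S$ is periodic, then $S(t_1,\ldots,t_n)$ is a fixed Boolean combination of the formulas
$t_i\geq1$ and $t_i\equiv_d r$.
If $S$ is periodic over $\N$, then this is true over finite structures.
The translation only repeats subformulas, so Lemma~\ref{lem:nf} and Theorem~\ref{thm:main} apply.

Suppose that $S\in\cS$ is not periodic.
By Lemma~\ref{lem:pin}, some $S$-gadget $\Gamma(z_1,\ldots,z_m)$ pins $z_1$.
Let $k\geq1$ bound the natural numbers that occur in its terms.
We use $\Gamma$ to define functions on $k$-tuples, and then encode a grid as in Gr\"adel's proof
for functionality statements~\cite{Gra99}.

Let $\Pt$ be a $k$-ary predicate.
We assert that it is not empty and that each of its tuples has distinct entries.
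For a $(k+1)$-ary predicate $F$, put $Z_1=F$ and take new $(k+1)$-ary predicates $G,Z_2,\ldots,Z_m$.
The sentence $\mathrm{Fun}_F$ states the following for all $\bar x$ in $\Pt$.
\begin{itemize}
\item The sets $Z_j(\bar x,\cdot)$ and the set $\{x_1,\ldots,x_k\}$ are pairwise disjoint
subsets of $G(\bar x,\cdot)$.
\item The gadget $\Gamma$ holds, where $z_j\geq1$ is read as $\exists y\,Z_j(\bar x,y)$, and a
term $\sum_{j\in I}z_j+r$ is read as
\[
\#_y^{G(\bar x,y)}\Big[\bigvee_{j\in I}Z_j(\bar x,y)\ \vee\ \bigvee_{l\leq r}y=x_l\Big].
\]
\end{itemize}
This is a sentence of $\GF[\cS]$.
It implies that the sizes of the sets $Z_j(\bar x,\cdot)$ solve $\Gamma$.
Hence each $\bar x$ in $\Pt$ has exactly one $y$ with $F(\bar x,y)$.

Now take a finite set of tiles with horizontal and vertical matching conditions.
Using $k$-ary predicates, we assert that each tuple in $\Pt$ carries exactly one tile.
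We assert $\mathrm{Fun}_F$ for $3k$ predicates $H_l$, $V_l$ and $D_l$, where $l\in[k]$.
Write $H(\bar x,\bar y)$ for $\bigwedge_lH_l(\bar x,y_l)$, and similarly for $V$ and $D$.
With a $3k$-ary guard $B$, we assert that every $\bar x$ in $\Pt$ satisfies
\begin{align*}
&\exists\bar y\bar z\,\big(B(\bar x,\bar y,\bar z)\wedge\Pt(\bar y)\wedge H(\bar x,\bar y)
\wedge V(\bar y,\bar z)\wedge D(\bar x,\bar z)\wedge\theta_H(\bar x,\bar y)\big),\\
&\exists\bar y\bar z\,\big(B(\bar x,\bar y,\bar z)\wedge\Pt(\bar y)\wedge V(\bar x,\bar y)
\wedge H(\bar y,\bar z)\wedge D(\bar x,\bar z)\wedge\theta_V(\bar x,\bar y)\big),
\end{align*}
where $\theta_H$ and $\theta_V$ say that the tiles match horizontally and vertically.

In any model, $H$ and $V$ define maps $f$ and $g$ from $\Pt$ to $\Pt$.
They commute, since both compositions equal the map defined by $D$.
For any $\bar a$ in $\Pt$, the tiles of the tuples $f^ig^j(\bar a)$ form a tiling of $\N^2$.
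Conversely, given a tiling of $\N^2$, represent the grid points by disjoint $k$-tuples.
Let $H$, $V$ and $D$ lead to the horizontal, vertical and diagonal successors.
Fill the remaining sets $Z_j(\bar x,\cdot)$ with new elements according to a solution of $\Gamma$,
and let $B$ and the guards $G$ hold for all tuples. This gives a model.
The existence of a tiling of $\N^2$ is undecidable~\cite{Ber66}.

For finite satisfiability, use a gadget that pins $z_1$ over $\N$.
In a finite model there is $p\geq1$ with $f^p=f^{2p}$ and $g^p=g^{2p}$, which yields a tiling of a torus.
Conversely, a tiling of a torus, whose sides we may take to be at least $2$, yields a finite model as above.
The existence of such a tiling is also undecidable~\cite{GK72}.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

We have classified the Presburger quantifiers that can be added to the guarded fragment with
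equality, under the semantics of~\cite{LT24}.
Modulo counting and the test for infinity leave the complexity of satisfiability unchanged,
although finite models and tree-like models are lost.
Every quantifier that is not periodic leads to undecidability.

Our undecidability proof uses equality, and its number of variables depends on the quantifier.
We have not classified the quantifiers over arbitrary structures when equality is absent,
or when the number of variables is fixed.
We also leave open whether $\GM$ remains decidable with least fixpoints, or with a quantifier
that separates countable sets from uncountable ones.

\end{document}
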